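\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\Fq}{\mathbb F_q}
\newcommand{\Ex}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cZ}{\mathcal Z}

\title{On the Cognitive Interference Channel with a Common Cognitive Message and a Deterministic Primary Output}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rini and Huppert found the capacity of the cognitive interference channel with a common cognitive message when the cognitive output is a deterministic function of the inputs. This paper asks how accurate their bounds are when the deterministic output is the primary one.
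Take any closed convex region between the time division triangle and the rectangle with the same single-user rates. We construct a finite-alphabet channel with a deterministic primary output on which their inner bound is the triangle, the intersection of their outer bounds is the rectangle, and the capacity region is the given region. These statements hold after rescaling the two axes, to any prescribed accuracy, and the inner bound may be applied to blocks of any length fixed before the channel is chosen.
Consequently the worst-case factor between inner bound and capacity, and the one between capacity and outer bound, are both exactly two.
The proof rests on a converse that is uniform in the blocklength. It also gives a worst-case factor of two for the Rini--Tuninetti--Devroye region of the classical cognitive interference channel, even on physically degraded channels.
The examples have large alphabets and a primary capacity much larger than the cognitive one.
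\end{abstract}

\section{Introduction}

In the cognitive interference channel (CIFC) \cite{DMT}, two transmitter--receiver pairs share a medium and the cognitive transmitter knows the message of the primary one. The standard inner bound for this model, due to Rini, Tuninetti and Devroye \cite{RTD}, combines rate-splitting, superposition coding and binning.

Rini and Huppert \cite{RH} studied the CIFC with a common cognitive message (CIFC-CCM), in which the primary receiver must recover both messages. They gave a general inner bound and four outer bounds. The inner bound meets the simplest outer bound whenever the \emph{cognitive} output is deterministic. For Gaussian channels they bounded the distance between the two by one bit and, by a time division argument from \cite{RTDG}, by a factor of two.

It is natural to ask what remains of this when the \emph{primary} output is the deterministic one. Two results suggest that the inner bound should still be good. With full transmitter cooperation the CIFC-CCM becomes a broadcast channel with degraded message sets, for which superposition coding is always optimal \cite{KM}. For the cognitive Z-interference channel with a noiseless primary link, Liu, Mari\'c, Goldsmith and Shamai \cite{LMGS} showed that superposition coding and binning achieve capacity.

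In other networks the classical random coding regions are known to be strictly suboptimal. Examples are the doubly dirty multiple access channel \cite{PZ}, the interference channel \cite{NXY} and the three-receiver broadcast channel with two degraded message sets \cite{NY}. The closest result is that of Huang, Liu and Liu \cite{HLL}, who showed that Marton's region is suboptimal, with a certified gap of order $10^{-6}$ nats in their explicit example. A CIFC with a constant primary input is a broadcast channel, so their result bears on the classical CIFC. This reduction says nothing about the CIFC-CCM or about degraded channels, where a constant primary input leaves a solved problem.

\subsection*{Contributions}

Time division achieves half of the outer bound on every CIFC-CCM. We show that, on channels with a deterministic primary output, neither the inner bound nor the outer bounds of \cite{RH} improve on this guarantee in the worst case.

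\begin{itemize}
\item For a family of channels with two integer parameters $m\le n$, we determine in the limit of large alphabets the normalized capacity region, the outer bounds and the $k$-letter inner bound for every $k\le n$ (Th.~\ref{th:basic}). The inner bound is no better than time division up to $k=m$. It then grows and reaches capacity at $k=n$.
\item With the inner bound held near the time division triangle and the outer bounds near the rectangle, the normalized capacity region can approximate any convex region in between (Th.~\ref{th:any}). Both worst-case factors are therefore two, and neither additive gap is bounded (Cor.~\ref{cor:two}).
\item The region of \cite{RTD} for the classical CIFC has worst-case factor two on physically degraded channels, and also on Z-channels whose primary link is deterministic but not invertible (Th.~\ref{th:cifc}).
\end{itemize}

In our channels the cognitive receiver observes a few random linear combinations of a long vector, $m$ coordinates of which are interference. If both transmitters hold their symbols for several channel uses, this interference is resolved once per block, while the primary receiver reads a new part of the primary symbol at each use. Confining interference by repetition is an idea familiar from blind interference alignment \cite{Jafar}.

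The main work is the converse, which shows that no code of any length avoids the cost of $m$ symbols for each new primary symbol on which both users are served. It uses two standard ingredients: the list recovery property of a random function (see \cite{Vadhan}), and a collision count over cuts of the kind used in \cite{ADT}.

The results concern the bounds of \cite{RH,RTD} on discrete memoryless channels. They do not exclude capacity formulas of a different type, such as the one with a stationarity constraint given for the broadcast channel in \cite{SS}.

\subsection*{Paper Organization}

Sec.~\ref{sec:model} recalls the known bounds and defines the channels. Sec.~\ref{sec:outer} evaluates the known outer bounds and proves the new converse. Sec.~\ref{sec:inner} treats achievability and Sec.~\ref{sec:cap} contains the main theorems. Sec.~\ref{sec:cifc} deals with the classical CIFC and Sec.~\ref{sec:concl} concludes. A combinatorial lemma is proved in the Appendix.

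\section{Channel Model}\label{sec:model}

\subsection{The CIFC-CCM and Its Known Bounds}

A CIFC-CCM is a memoryless channel $P_{Y_1,Y_2|X_1,X_2}$ with finite alphabets. The messages $W_1,W_2$ are independent and uniform, with rates $R_1,R_2$. The cognitive input $X_1^N$ is a function of $(W_1,W_2)$ and the primary input $X_2^N$ is a function of $W_2$. Receiver~1 decodes $W_1$ and receiver~2 decodes $(W_1,W_2)$, with vanishing average error probability. The capacity region is denoted by $\cC$. All rates are nonnegative and all auxiliary random variables (RVs) are finite.

The inner bound of \cite[Sec.~4]{RH} consists of the pairs that satisfy
\begin{subequations}\label{eq:in}
\begin{align}
R_1&\le I(Y_1;U_{1c}|U_{2c})-I(U_{1c};X_2|U_{2c}),\label{eq:ina}\\
R_1&\le I(Y_2;U_{1c},U_{2pb}|U_{2c},X_2),\label{eq:inb}\\
R_1+R_2&\le I(Y_2;U_{2c},X_2,U_{1c},U_{2pb}),\label{eq:inc}\\
R_1+R_2&\le I(Y_1;U_{1c},U_{2c})+I(Y_2;X_2,U_{2pb}|U_{1c},U_{2c}),\label{eq:ind}\\
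2R_1+R_2&\le I(Y_1;U_{1c},U_{2c})+I(Y_2;U_{1c},X_2,U_{2pb}|U_{2c})-I(U_{1c};X_2|U_{2c})\label{eq:ine}
\end{align}
\end{subequations}
for some $P_{U_{1c},U_{2c},U_{2pb},X_1,X_2}$. The \emph{$k$-letter inner bound} $\cR_k\subseteq\cC$ is obtained by applying \eqref{eq:in} to $k$ channel uses, dividing by $k$ and taking the closed convex hull.

The first outer bound of \cite[Sec.~3]{RH}, denoted by $\cO$, is the union over $P_{X_1,X_2}$ of
\begin{equation}\label{eq:out}
R_1\le\min\{I(Y_1;X_1|X_2),\,I(Y_2;X_1|X_2)\},\qquad R_1+R_2\le I(Y_2;X_1,X_2).
\end{equation}
The second adds to \eqref{eq:out}, for some $P_{U,X_1,X_2}$, the constraints
\begin{equation}\label{eq:out1}
R_2\le I(Y_2;U,X_2),\qquad R_1+R_2\le I(Y_2;U,X_2)+I(Y_1;X_1|U,X_2).
\end{equation}
The third adds to \eqref{eq:out}, for some $P_{U_1}P_{U_2}P_{V|U_1,U_2}P_{X_2|U_2,V}P_{X_1|U_1,U_2}$, the constraints
\begin{equation}\label{eq:out3}
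\begin{aligned}
R_1&\le\min\{I(Y_1;V,U_1),\,I(Y_2;V,U_1)\},\qquad R_2\le I(Y_2;V,U_2),\\
R_1+R_2&\le I(Y_2;X_2|U_1,V)+I(Y_1;V,U_1),\\
R_1+R_2&\le I(Y_1;X_1|U_2,V)+I(Y_2;V,U_2).
\end{aligned}
\end{equation}
The fourth is the capacity region under full cooperation \cite{KM}:
\begin{equation}\label{eq:outbc}
R_1\le I(Y_1;U),\qquad R_1+R_2\le\min\{I(Y_1;U)+I(Y_2;X_1,X_2|U),\,I(Y_2;X_1,X_2)\}.
\end{equation}
We write $\cO^*\subseteq\cO$ for the intersection of the four regions.

\subsection{A Family of Channels with a Deterministic Primary Output}

Fix positive integers $s,m,n$ with $m\ge s$, and a finite set $\cM$ of \emph{modes}. A mode $\mu$ is a triple of integers $(\sigma_\mu,\tau_\mu,n_\mu)$ with $0\le\sigma_\mu,\tau_\mu\le s$ and $n_\mu\in\{1,n\}$. We assume that at least one mode is \emph{full}, meaning that $\sigma_\mu=\tau_\mu=s$.

Let $t$ be a large integer and $q=2^t$. From now on logarithms and rates are in base $q$, and $\delta=\log2=1/t$ stands for one bit. Put
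\[
\cA=(\Fq^{s})^n,\qquad \cB=(\Fq^{st})^n,\qquad \cZ=\cA\times\Fq^m=\Fq^{ns+m},
\]
and write $a[j]$ and $b[j]$ for the $j$th blocks of $a\in\cA$ and $b\in\cB$. Let $\varphi:\cA\times\cB\to\Fq^m$ be the function provided by Lem.~\ref{lem:list} below.

The inputs are
\[
X_1=A\in\cA,\qquad X_2=(B,J,M)\in\cB\times[1:n]\times\cM,
\]
where the primary alphabet contains only the triples with $B[j]=0$ for all $j>n_M$. Let $Z=(A,\varphi(A,B))$, and let $T\in\Fq^{st}$ be the block $B[J]$ with all but its first $\tau_Mt$ symbols set to zero. The outputs are
\begin{equation}\label{eq:chan}
Y_1=(M,\,G,\,GZ),\qquad Y_2=(A[J],\,T).
\end{equation}
Here $G$ is a uniformly random $\sigma_M\times(ns+m)$ matrix over $\Fq$, drawn afresh at every channel use. Thus receiver~1 has a finite field fading channel with receiver state information, and $Y_2$ is a function of the inputs.

The \emph{basic channel} is the case with $s=1$, $m\le n$ and the single mode $(1,1,n)$. There $Y_2=(A[J],B[J])$, and receiver~1 sees one random linear combination of the coordinates of $Z$.

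For $b\in\cB$, let $\Gamma(b)=\{(a,\varphi(a,b)):a\in\cA\}$ be the set of values that $Z$ can take when $B=b$. Given a probability mass function (pmf) $\pi$ on $\cZ$, split this set into
\[
\Gamma^+_\pi(b)=\{z\in\Gamma(b):\pi(z)\ge4q^{-m}\},\qquad \Gamma^-_\pi(b)=\Gamma(b)\setminus\Gamma^+_\pi(b).
\]

\begin{lem}[\textbf{Choice of the Interference Function}]\label{lem:list}
Let $L=t(ns+nst+m)+8$. There is a function $\varphi$ with the following property. For every pmf $\pi$ on $\cZ$ there is a set $\Xi_\pi\subseteq\cB$ with $|\Xi_\pi|\le2q^m$ such that
\[
|\Gamma^+_\pi(b)|\le2L\quad\text{and}\quad\pi\big(\Gamma^-_\pi(b)\big)\le8Lq^{-m}\qquad\text{for all }b\notin\Xi_\pi .
\]
\end{lem}

The proof is given in the Appendix. We set $\xi=\log(8L)$. Then $6\delta\le\xi$, and $\xi\to0$ as $t\to\infty$.

Throughout, $o(1)$ denotes a quantity that vanishes as $t\to\infty$ with $s,m,n,\cM$ fixed, uniformly in the blocklength and in all distributions. A bar over a rate region denotes its image under the normalization
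\[
(R_1,R_2)\mapsto\Big(\frac{R_1}{s},\frac{R_2}{st}\Big).
\]
Distances between regions are Hausdorff distances in the maximum norm. For $0\le\theta\le1$ let
\[
\cP(\theta)=\{(x,y)\in[0,1]^2:x+\theta y\le1\},
\]
which is the convex hull of $(0,0)$, $(1,0)$, $(0,1)$ and $(1-\theta,1)$. In particular $\cP(1)$ is the time division triangle and $\cP(0)$ is the unit square.

\section{Outer Bounds}\label{sec:outer}

We first show that the known outer bounds have the same limit on every channel of the family.

\begin{lem}[\textbf{The Known Outer Bounds}]\label{lem:known}
For the channel \eqref{eq:chan}, both $\bar\cO$ and $\bar\cO^*$ converge to $\cP(0)$ as $t\to\infty$.
\end{lem}

\begin{proof}
Every point of $\cO$ has $R_1\le s$ and $R_2\le s+st$. It therefore suffices to show that $(s-\delta,\,st-m)\in\cO^*$ for large $t$.

Fix a full mode and $J=1$. Let $A[1]$ and $B[1]$ be independent and uniform, and let all other blocks be zero. Given $B$, a wrong value of $A[1]$ is consistent with $Y_1$ with probability $q^{-s}$. The expected number of consistent values is thus less than two, and Jensen's inequality gives $H(A|Y_1,B)\le\delta$. Hence
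\begin{equation}\label{eq:su}
I(Y_1;X_1|X_2)\ge s-\delta,\qquad I(Y_2;X_1|X_2)=s,\qquad I(Y_2;X_1,X_2)=s+st,
\end{equation}
and the point satisfies \eqref{eq:out}.

Now take $U_1=X_1$, $U_2=X_2$ and $V=\varphi(A,B)$, so that $(U_1,V)=Z$. Then
\begin{gather*}
I(Y_1;V,U_1)=I(Y_1;X_1,X_2)\ge s-\delta,\qquad I(Y_2;V,U_1)\ge s,\qquad I(Y_2;V,U_2)\ge st,\\
I(Y_2;X_2|U_1,V)=H(B|A,V)\ge st-m.
\end{gather*}
Since $m\ge s$, the point satisfies \eqref{eq:out3}. The same estimates give \eqref{eq:out1} with $U=V$ and \eqref{eq:outbc} with $U=Z$.
\end{proof}

We turn to the new converse. A \emph{configuration of length $N$} consists of a fixed sequence of modes $\mu_1,\dots,\mu_N$ and an arbitrary joint distribution of an RV $U$ and admissible inputs $(A^N,B^N,J^N)$. The matrices $G^N$ are independent of these RVs. To a configuration we attach the pair
\begin{equation}\label{eq:xy}
x=\frac{I(U;Y_1^N)-I(U;B^N)}{sN},\qquad y=\frac{H(T^N|U)}{stN}\in[0,1].
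\end{equation}

For a random set $S\subseteq[1:N]$, the symbol $Z_S$ denotes $Z^N$ with the entries outside $S$ replaced by an erasure symbol, and likewise for $B_S$. Note that $Z_S$ determines $S$ and that $H(S)\le\delta N$.

The next lemma is the core of the paper. It identifies a set $E$ of channel uses that can serve receiver~1 and a subset $F$ on which the primary symbol is fresh. Each use in $F$ costs receiver~1 $m$ symbols, and the primary symbols on $E$ are almost determined by those on $F$.

\begin{lem}[\textbf{The Cost of a Fresh Primary Symbol}]\label{lem:key}
Let $\eta=(s+1)\sqrt\xi+2\xi$. For every configuration there are random sets $F\subseteq E\subseteq[1:N]$, which are functions of $(U,A^N,B^N)$, such that
\begin{align}
I(U;Y_1^N)-I(U;B^N)&\le\Ex\big[s|E|-m|F|\big]+\eta N,\label{eq:key1}\\
H(B_E|U,B_F)&\le(s+m+\eta)N.\label{eq:key2}
\end{align}
\end{lem}

\begin{proof}
Write $O_i=G_iZ_i$, so that $I(U;Y_1^N)=I(U;O^N|G^N)$. For $d\subseteq[1:N]$ put $\sigma(d)=\sum_{i\in d}\sigma_{\mu_i}\le s|d|$. All random sets below are functions of $(U,A^N,B^N)$.

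\emph{Step 1: the uses on which $U$ nearly determines $Z_i$.}
For $(u,z^N)$ of positive probability and a fixed set $d$, let
\[
P_d(z^N|u)=\Pr\{Z_i=z_i\text{ for all }i\in d\mid U=u\},\qquad
f(u,z^N)=\min_d\big[-\log P_d(z^N|u)+\sigma(d^c)\big].
\]
Let $D$ be a minimizing set at $(U,Z^N)$. The choice $d=\emptyset$ shows that $f\le sN$.

If $z_i'\ne z_i$, then $G_iz_i'=G_iz_i$ with probability $q^{-\sigma_{\mu_i}}$. Grouping the sequences $z'^N$ by the set on which they agree with $z^N$ gives
\[
\Ex_{G^N}\sum_{z'^N}P(z'^N|u)\,\mathbf 1\{G_iz_i'=G_iz_i\text{ for all }i\}
\le\sum_dP_d(z^N|u)\,q^{-\sigma(d^c)}\le2^Nq^{-f(u,z^N)}.
\]
The sum on the left is the probability, given $U=u$ and $G^N$, of the value of $O^N$ that $z^N$ produces. By Jensen's inequality,
\[
H(O^N|U,G^N)\ge\Ex f-\delta N.
\]
For each $u$, the numbers $2^{-N}P_d(z^N|u)$, indexed by $d$ and $(z_i)_{i\in d}$, form a pmf on the alphabet of $Z_D$. Entropy is at most cross entropy, so
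\[
H(Z_D|U)\le\Ex f-\Ex\sigma(D^c)+\delta N.
\]
It follows that
\begin{align}
H(Z_D|U)&\le(s+\delta)N,\label{eq:s1a}\\
H(O^N|U,G^N)&\ge H(Z_D|U)+\Ex\sigma(D^c)-2\delta N.\label{eq:s1b}
\end{align}

Let $S\subseteq D$ be any random set. Given $G^N$ and $Z_S$, the sequence $O^N$ takes at most $q^{\sigma(S^c)}$ values, so $H(O^N|G^N)\le H(Z_S)+\Ex\sigma(S^c)$. Moreover,
\begin{align*}
I(U;B^N)&\ge I(Z_D,S;B^N)-H(Z_D,S|U)\\
&\ge I(Z_S;B^N)+I(Z_D;B^N|Z_S)-H(Z_D|U)-\delta N.
\end{align*}
Combining these two bounds with \eqref{eq:s1b} yields
\begin{equation}\label{eq:s1c}
I(U;Y_1^N)-I(U;B^N)\le s\,\Ex|D\setminus S|+H(Z_S|B^N)-I(Z_D;B^N|Z_S)+3\delta N.
\end{equation}

\emph{Step 2: removing the uses on which $B^N$ nearly determines $Z_i$.}
Among the finitely many random sets $S\subseteq D$, fix one that minimizes $H(Z_S|B^N)-\sqrt\xi\,\Ex|S|$. Comparison with the empty set gives
\begin{equation}\label{eq:s2a}
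H(Z_S|B^N)\le\sqrt\xi\,N.
\end{equation}
For any random set $S'\subseteq D\setminus S$, comparison with $S\cup S'$ gives
\begin{equation}\label{eq:s2b}
\sqrt\xi\,\Ex|S'|\le H(Z_{S\cup S'}|B^N)-H(Z_S|B^N)\le H(Z_{S'}|Z_S,B^N).
\end{equation}

\emph{Step 3: labeling the remaining uses.}
We define histories $\Omega_i$ and labels $\chi_i$ recursively, starting from $\Omega_1=Z_S$. Let $\pi_i$ be the conditional pmf of $Z_i$ given $\Omega_i$, which is a function of $\Omega_i$. Put $\chi_i=0$ if $i\notin D\setminus S$. For $i\in D\setminus S$ put
\[
\chi_i=\begin{cases}
1&\text{if }B_i\notin\Xi_{\pi_i}\text{ and }Z_i\in\Gamma^+_{\pi_i}(B_i),\\
2&\text{if }B_i\in\Xi_{\pi_i},\\
3&\text{if }B_i\notin\Xi_{\pi_i}\text{ and }Z_i\in\Gamma^-_{\pi_i}(B_i).
\end{cases}
\]
Let $\Omega_{i+1}=(\Omega_i,\chi_i,B_i)$ if $\chi_i=3$, and $\Omega_{i+1}=(\Omega_i,\chi_i)$ otherwise. Finally, let
\[
S'=\{i:\chi_i=1\},\qquad E=\{i:\chi_i\in\{2,3\}\},\qquad F=\{i:\chi_i=3\}.
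\]
Then $D\setminus S=S'\cup E$ and $H(\chi^N)\le2\delta N$. The triple $(Z_S,\chi^N,B_F)$ determines every $\pi_i$.

\emph{Step 4: label 1 is rare.}
Given $(Z_S,B^N,\chi^N)$, each $Z_i$ with $i\in S'$ lies in a known set of size at most $2L$. Hence $H(Z_{S'}|Z_S,B^N)\le2\delta N+N\log(2L)=\xi N$, and \eqref{eq:s2b} gives
\begin{equation}\label{eq:s4}
\Ex|S'|\le\sqrt\xi\,N.
\end{equation}

\emph{Step 5: label 3 costs $m$ symbols.}
The history $\Omega_{N+1}$ is a function of $(Z_S,B^N,\chi^N)$, and $\chi_i=3$ implies $i\in D$. By the chain rule,
\begin{align*}
I(Z_D;B^N|Z_S)+2\delta N&\ge I(Z_D;\Omega_{N+1}|\Omega_1)=\sum_{i=1}^NI(Z_D;\Omega_{i+1}|\Omega_i)\\
&\ge\sum_{i=1}^N\Pr\{\chi_i=3\}\,I(Z_i;B_i|\Omega_i,\chi_i=3).
\end{align*}
Fix a value $\omega$ of $\Omega_i$ with $p=\Pr\{\chi_i=3|\Omega_i=\omega\}>0$. The pmf of $Z_i$ given $\{\Omega_i=\omega,\chi_i=3\}$ is at most $\pi_i/p$. For $b\notin\Xi_{\pi_i}$ it therefore gives $\Gamma^-_{\pi_i}(b)$ a mass of at most $8Lq^{-m}/p$. After further conditioning on $B_i=b$, the RV $Z_i$ lies in this set with probability one. The divergence between the two pmfs is thus at least $\log(pq^m/(8L))$, so that
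\[
I(Z_i;B_i|\Omega_i=\omega,\chi_i=3)\ge m-\xi+\log p.
\]
Multiply by $p$, use $p\log p\ge-\delta$, average over $\omega$ and sum over $i$. This gives
\begin{equation}\label{eq:s5}
I(Z_D;B^N|Z_S)\ge m\,\Ex|F|-(\xi+3\delta)N.
\end{equation}
Inserting \eqref{eq:s2a}, \eqref{eq:s4} and \eqref{eq:s5} in \eqref{eq:s1c} and using $6\delta\le\xi$ proves \eqref{eq:key1}.

\emph{Step 6: label 2 carries little primary information.}
Given $(Z_S,\chi^N,B_F)$, each $B_i$ with $\chi_i=2$ lies in a known set of size at most $2q^m$. By \eqref{eq:s1a},
\[
H(B_E|U,B_F)\le H(Z_D,S,\chi^N|U)+H(B_E|Z_S,\chi^N,B_F)\le(s+4\delta)N+(m+\delta)N,
\]
which proves \eqref{eq:key2}.
\end{proof}

\begin{thm}[\textbf{An Outer Bound for Every Blocklength}]\label{th:block}
For a configuration of length $N$, let
\[
n'=\max_i n_{\mu_i},\qquad\nu=\min\{N,n'\},\qquad\theta=\min\Big\{1,\frac{m}{s\nu}\Big\}.
\]
Then the pair \eqref{eq:xy} satisfies $x+\theta y\le1+\epsilon_t$, where
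\[
\epsilon_t=\frac\eta s+\frac{s+m+\eta+\log(4n)}{st}=o(1).
\]
\end{thm}

\begin{proof}
Take $E,F$ from Lem.~\ref{lem:key} and condition on $E=e$, $F=e'$. Each $B_i$ takes at most $q^{n'st}$ values. Each $T_i$ is a function of $(B_i,J_i)$ and takes at most $q^{st}$ values. Describing first $B_F$, then $B_E$, and then the $T_i$ outside $E$, we obtain
\[
H(T^N|U,J^N,E=e,F=e')\le st\,\big(N-|e|+n'|e'|\big)+H(B_E|U,B_F,E=e,F=e').
\]
In this bound $n'$ may be replaced by $\nu$. This is clear if $\nu=n'$ or $e'=\emptyset$. In the remaining case $N-|e|+\nu|e'|\ge N$, while the left side is at most $stN$.

Now average over $(E,F)$ and use $H(J^N,E,F)\le N\log(4n)$ together with \eqref{eq:key1} and \eqref{eq:key2}. Since $\theta\le1$ and $\theta\nu\le m/s$,
\[
x+\theta y\le\frac1N\,\Ex\Big[|E|-\frac ms|F|+\theta\big(N-|E|+\nu|F|\big)\Big]+\epsilon_t\le1+\epsilon_t.\qedhere
\]
\end{proof}

The next lemma transfers bounds on configurations to the capacity region and to the $k$-letter inner bounds.

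\begin{lem}[\textbf{From Configurations to Rate Regions}]\label{lem:transfer}
Let $\cD\subseteq\mathbb R^2$ be closed, convex and closed under decreasing either coordinate.
\begin{enumerate}
\item[(i)] If $\cD$ contains the pairs of all configurations of length $k$, then $\bar\cR_k\subseteq\cD+(0,o(1))$.
\item[(ii)] If $\cD$ contains the pairs of all configurations of length $N\ge n$, then $\bar\cC\subseteq\cD+(0,o(1))$.
\end{enumerate}
\end{lem}

\begin{proof}
Suppose that, for some $P_{U,V,X_1^N,X_2^N}$ and a constant $c$ that depends on neither $t$ nor $N$,
\begin{equation}\label{eq:relax}
NR_1\le I(U;Y_1^N|V)-I(U;X_2^N|V),\qquad NR_2\le H(T^N|U,V)+cN.
\end{equation}
The sequence $M^N$ is a component of both $Y_1^N$ and $X_2^N$. The first right side is therefore unchanged if both terms are conditioned on $M^N$, and it is at most $I(U;Y_1^N|V,M^N)-I(U;B^N|V,M^N)$. Also $H(T^N|U,V)\le H(T^N|U,V,M^N)+N\log|\cM|$. Each value of $(V,M^N)$ defines a configuration of length $N$. Up to $o(1)$ in the second coordinate, the normalized rate pair is thus dominated by an average of pairs \eqref{eq:xy}.

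For (i), take $N=k$, $U=U_{1c}$ and $V=U_{2c}$. The first inequality of \eqref{eq:relax} is \eqref{eq:ina}. The second follows from \eqref{eq:ind}, because $I(Y_1^k;U,V)\le k(s+\log|\cM|)$ and $H(Y_2^k|U,V)\le ks+H(T^k|U,V)$.

For (ii), take a code of length $N$, let $U=W_1$ and let $V$ be constant. Then $I(U;X_2^N)=0$ and $I(W_2;Y_2^N|W_1)\le Ns+H(T^N|U)$. By Fano's inequality, \eqref{eq:relax} holds once the rates are reduced by amounts that vanish as $N\to\infty$ for fixed $t$.
\end{proof}

\section{Inner Bounds}\label{sec:inner}

We need two achievable schemes. The first is time division, and the following elementary lemma holds for every channel.

\begin{lem}[\textbf{Time Division}]\label{lem:td}
For an arbitrary CIFC-CCM let
\[
C_1=\max_{P_{X_1,X_2}}\min\{I(Y_1;X_1|X_2),I(Y_2;X_1|X_2)\},\qquad C_2=\max_{P_{X_1,X_2}}I(Y_2;X_1,X_2),
\]
and let $\cT$ be the convex hull of $(0,0)$, $(C_1,0)$ and $(0,C_2)$. Then, for every $k$,
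\begin{equation}\label{eq:chain}
\cT\subseteq\cR_k\subseteq\cC\subseteq\cO\subseteq2\cT .
\end{equation}
\end{lem}

\begin{proof}
The point $(C_1,0)$ satisfies \eqref{eq:in} with $U_{2c}=X_2$, $U_{1c}=X_1$ and constant $U_{2pb}$. The point $(0,C_2)$ does so with $U_{2pb}=X_1$ and constant $U_{1c},U_{2c}$. Product distributions give the same points in $\cR_k$. Finally $\cO\subseteq[0,C_1]\times[0,C_2]\subseteq2\cT$.
\end{proof}

For the channel \eqref{eq:chan}, it follows from \eqref{eq:su} that $s-\delta\le C_1\le s$ and $C_2=s+st$. Hence $\bar\cT\to\cP(1)$.

The second scheme holds $A$ and $B$ fixed for $k$ channel uses.

\begin{lem}[\textbf{Holding the Inputs}]\label{lem:hold}
Suppose that the channel \eqref{eq:chan} has a mode $(\sigma,\tau,n)$, and let $k\le n$ satisfy $k\sigma>m$. Then, for large $t$,
\[
\Big(\sigma-\frac mk-o(1),\ \tau t\Big)\in\cR_k .
\]
\end{lem}

\begin{proof}
Put $r_1=k\sigma-m$ and $r_2=k\tau t$. Let the first $r_1$ coordinates of $A$ be uniform and the others zero. Independently, let the first $\tau t$ symbols of each of $B[1],\dots,B[k]$ be uniform and all other symbols of $B$ zero. At time $i\in[1:k]$ send the same $A$ and $B$ in the given mode, with $J_i=i$. Since $r_1\le ks$, the sequence $Y_2^k$ determines $(A,B)$.

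The vector $Z$ is the same at all $k$ times and lies in a fixed subspace of dimension $k\sigma$. Receiver~1 obtains $k\sigma$ uniformly random linear equations in it. They are linearly dependent on that subspace with probability at most $2/q$. Hence $\kappa=H(Z|Y_1^k)\le2k\sigma/q=o(1)$.

Take $U_{1c}=Z$ and constant $U_{2c},U_{2pb}$. The right side of \eqref{eq:ina} is $H(Z|B)-\kappa=r_1-\kappa$. Those of \eqref{eq:inb} and \eqref{eq:inc} are $r_1$ and $r_1+r_2$. That of \eqref{eq:ind} is $H(Z)-\kappa+H(Y_2^k|Z)=r_1+r_2-\kappa$, and that of \eqref{eq:ine} is $2r_1+r_2-\kappa$. The pair $(r_1-\kappa,r_2)$ satisfies all five constraints.
\end{proof}

\begin{rem}\label{rem:direct}
These rates can also be achieved directly. Transmitter~2 sends its message uncoded in the random symbols of $B$. The map from $A$ to $Y_1^k$ is then a memoryless channel with $I(A;Y_1^k)\ge r_1-\kappa$, and transmitter~1 uses a point-to-point code on it. This code makes no use of cognition.
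\end{rem}

\section{Capacity Results}\label{sec:cap}

\subsection{The Basic Channel}

\begin{thm}[\textbf{Capacity and $k$-Letter Inner Bounds of the Basic Channel}]\label{th:basic}
Fix integers $1\le m\le n$. For the basic channel, as $t\to\infty$,
\[
\bar\cC\to\cP\Big(\frac mn\Big),\qquad
\bar\cR_k\to\cP\Big(\min\Big\{1,\frac mk\Big\}\Big)\quad(1\le k\le n),\qquad
\bar\cO,\ \bar\cO^*\to\cP(0).
\]
\end{thm}

\begin{proof}
The last statement is Lem.~\ref{lem:known}.

By Th.~\ref{th:block}, the pair of a configuration lies in $\cD=\{(x,y):x+\theta y\le1+\epsilon_t,\ y\le1\}$. Here $\theta=\min\{1,m/k\}$ if the length is $k\le n$, and $\theta=m/n$ if the length is at least $n$. By Lem.~\ref{lem:transfer}, every point of $\bar\cR_k$, respectively $\bar\cC$, is within $o(1)$ of the corresponding $\cP(\theta)$.

Conversely, $\bar\cR_k$ is convex and contains $\bar\cT$. If $m<k\le n$, it also contains $(1-m/k-o(1),1)$ by Lem.~\ref{lem:hold}. This accounts for all vertices of $\cP(\min\{1,m/k\})$. Finally $\cC\supseteq\cR_n$.
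\end{proof}

For example, let $m=10$ and $n=1000$. In the limit, the primary user can keep its full rate while the cognitive user gets $99\%$ of its own. The inner bound on blocks of up to ten letters gives only time division.

\subsection{Every Convex Region Occurs}

\begin{thm}[\textbf{Capacity Can Lie Anywhere Between the Bounds}]\label{th:any}
Let $\cK$ be a closed convex set with $\cP(1)\subseteq\cK\subseteq\cP(0)$, let $k\ge1$ and let $0<\epsilon<1$. There are parameters $s,m,n,\cM$ such that, for all sufficiently large $t$, the channel \eqref{eq:chan} has the following properties:
\begin{enumerate}
\item[(i)] $\bar\cR_1,\dots,\bar\cR_k$ are within $\epsilon$ of the triangle $\cP(1)$;
\item[(ii)] $\bar\cO$ and $\bar\cO^*$ are within $\epsilon$ of the square $\cP(0)$;
\item[(iii)] $\bar\cC$ is within $\epsilon$ of $\cK$.
\end{enumerate}
\end{thm}

\begin{proof}
Choose $s>3/\epsilon$, $n>3k/\epsilon$ and $m=ks$. Let $\cM$ consist of the full mode $\mu_0=(s,s,1)$ and of all modes $(\sigma,\tau,n)$ with $(\sigma/s,\tau/s)\in\cK$.

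For a configuration of length $N\le k$ we have $s\nu\le m$, so Th.~\ref{th:block} holds with $\theta=1$. Lem.~\ref{lem:transfer}(i) and Lem.~\ref{lem:td} give (i). Statement (ii) is Lem.~\ref{lem:known}.

\emph{Converse for (iii).} Take a configuration of any length $N$. Let $d$ be the set of times at which the mode is $\mu_0$. Let $(x_0,y_0)$ be the pair of the configuration restricted to $d$, with the same $U$, or $(0,0)$ if $d$ is empty. The restricted configuration has $n'=1$, so Th.~\ref{th:block} gives $x_0\le1-y_0+\epsilon_t$.

A time $i\notin d$ adds at most $\sigma_{\mu_i}$ to $I(U;Y_1^N)$ and at most $\tau_{\mu_i}t$ to $H(T^N|U)$, and it cannot decrease $I(U;B^N)$. Therefore, coordinatewise,
\[
(x,y)\le\frac{|d|}N\,(1-y_0,\,y_0)+\frac1N\sum_{i\notin d}\Big(\frac{\sigma_{\mu_i}}s,\frac{\tau_{\mu_i}}s\Big)+(\epsilon_t,0).
\]
The first two terms form a convex combination of points of $\cK$. We may thus apply Lem.~\ref{lem:transfer}(ii) with $\cD$ the set of points dominated by a point of $\cK+(\epsilon_t,0)$. Since $\cK$ is convex and lies between $\cP(1)$ and $\cP(0)$, it contains every nonnegative point dominated by one of its points. Hence every point of $\bar\cC$ is within $o(1)$ of $\cK$.

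\emph{Achievability for (iii).} By rounding down, each point of $\cK$ is within $1/s$ of a point $(\sigma/s,\tau/s)\in\cK$. If $n\sigma>m$, Lem.~\ref{lem:hold} with blocklength $n$ shows that $(\sigma/s-k/n-o(1),\,\tau/s)\in\bar\cC$. Otherwise $\sigma/s\le k/n$, and $(0,\tau/s)\in\bar\cT\subseteq\bar\cC$. In both cases the distance to $\bar\cC$ is at most $1/s+k/n+o(1)$, which is less than $\epsilon$ for large $t$.
\end{proof}

\subsection{The Worst-Case Factor and Gap}

\begin{cor}[\textbf{The Factor Two Is Exact on Both Sides}]\label{cor:two}
Fix $k\ge1$ and consider all finite-alphabet CIFC-CCMs with a deterministic primary output. For each of the inclusions
\[
\cC\subseteq\gamma\,\cR_k,\qquad\cO\subseteq\gamma\,\cC,\qquad\cO^*\subseteq\gamma\,\cC,
\]
the smallest $\gamma$ that is valid on the whole class is $2$. On this class, none of $\cR_k$, $\cO$ and $\cO^*$ is within a constant number of bits per user of $\cC$.
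\end{cor}

\begin{proof}
The value $\gamma=2$ is valid by \eqref{eq:chain}. Apply Th.~\ref{th:any} with $\cK=\cP(0)$ for the first inclusion and with $\cK=\cP(1)$ for the others. After normalization, the region on the left contains a point with $x+y\ge2-2\epsilon$, while the region on the right satisfies $x+y\le1+2\epsilon$ before it is multiplied by $\gamma$. Normalization preserves the inclusions, so $\gamma\ge(2-2\epsilon)/(1+2\epsilon)$ for every $\epsilon$. A constant number of bits is $o(1)$ after normalization, which gives the last statement.
\end{proof}

\begin{rem}
In our channels $C_2/C_1\to\infty$, and this is necessary for the factor to approach two. Indeed, if $C_1>0$, the constraints $R_1\le C_1$ and $R_1+R_2\le C_2$ imply $\cO\subseteq(2-C_1/C_2)\,\cT$.
\end{rem}

\begin{rem}
If receiver~1 observed $Z$ itself, the cognitive output would be deterministic, and the semi-deterministic theorem of \cite{RH} would give $\cC=\cO$. The only randomness in \eqref{eq:chan} is the matrix $G$, which receiver~1 knows and the transmitters do not.
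\end{rem}

\section{The Classical Cognitive Interference Channel}\label{sec:cifc}

The converse never used the requirement that receiver~2 decode $W_1$, so it applies to the classical CIFC as well. Let $\cR^{\rm RTD}_k$ be the closed convex hull of the region of \cite[Th.~V.1]{RTD}, applied to $k$ channel uses and divided by $k$.

That region splits the rates as $R_1=R_{1c}+R_{1pb}$ and $R_2=R_{2c}+R_{2pa}+R_{2pb}$, and has binning rates $R'_{1c},R'_{1pb},R'_{2pb}$. With $U=(U_{1c},U_{1pb})$ and $V=U_{2c}$, its constraints (12b), (12c), (12f), (12i) and (12j) read
\begin{align*}
R'_{1c}+R'_{1pb}&\ge I(U;X_2|V),\\
R'_{1c}+R'_{1pb}+R'_{2pb}&\ge I(U_{1pb};X_2,U_{2pb}|U_{1c},V)+I(U_{1c};X_2|V),\\
R_{2pa}+R_{2pb}+R'_{2pb}&\le I(Y_2;X_2,U_{2pb}|U_{1c},V)+I(U_{1c};X_2|V),\\
R_{2c}+R_1+R'_{1c}+R'_{1pb}&\le I(Y_1;U,V),\\
R_1+R'_{1c}+R'_{1pb}&\le I(Y_1;U|V).
\end{align*}
Combine the first with the last, and the middle three with each other. Since
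\[
I(Y_2;X_2,U_{2pb}|U_{1c},V)-I(U_{1pb};X_2,U_{2pb}|U_{1c},V)\le I(Y_2;X_2,U_{2pb}|U,V),
\]
this gives
\begin{equation}\label{eq:rtd}
R_1\le I(Y_1;U|V)-I(U;X_2|V),\qquad R_1+R_2\le I(Y_1;U,V)+I(Y_2;X_1,X_2|U,V).
\end{equation}

\begin{thm}[\textbf{Degraded Channels and Z-Channels}]\label{th:cifc}
Fix $1\le k\le m\le n$. In the basic channel, replace the primary output by either
\begin{enumerate}
\item[(a)] $Y_2=(Y_1,T)$, so that the channel is physically degraded, or
\item[(b)] $Y_2=T$, so that $Y_2$ is a function of $X_2$ alone.
\end{enumerate}
As $t\to\infty$, the normalized capacity region of the classical CIFC converges to $\cP(m/n)$, while $\bar\cR^{\rm RTD}_k\to\cP(1)$. Hence, for every fixed $k$, the worst-case factor between $\cR_k^{\rm RTD}$ and capacity is two, both on physically degraded channels and on Z-channels with a deterministic primary link.
\end{thm}

\begin{proof}
In both cases $I(Y_2^N;X_1^N,X_2^N|U,V)\le N+H(T^N|U,V)$ and $I(Y_1^N;U,V)\le N$. Thus \eqref{eq:rtd} implies \eqref{eq:relax}, and so does Fano's inequality for a code. The proof of Lem.~\ref{lem:transfer} and Th.~\ref{th:block} now give the same upper bounds as in Th.~\ref{th:basic}.

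For any CIFC, the region of \cite{RTD} contains both single-user capacity points. For user~1 take $U_{1pb}=X_1$ with the best constant $X_2$, and for user~2 take $U_{2pb}=X_1$, with all other auxiliary RVs constant. By convexity it contains half of the capacity region. For the present channels the two points tend to $(1,0)$ and $(0,1)$ after normalization. If $m<n$, the point $(1-m/n-o(1),1)$ is achieved by the code of Rem.~\ref{rem:direct} with blocks of length $n$, because receiver~2 reads $W_2$ from $T$.

This proves both limits. The factor between them is $2-m/n$. Take $m=k$ and let $n\to\infty$.
\end{proof}

\begin{rem}
For $m=n=1$ the primary link in (b) is noiseless and the two limits agree, in accordance with \cite{LMGS}. For $m<n$ the link is deterministic but not invertible, and the limits differ. The arXiv version of \cite{LMGS} words its hypothesis as a ``deterministic'' primary link. Case (b) shows that the optimality of superposition coding and binning does not extend to all deterministic links that are not invertible.
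\end{rem}

\section{Conclusion}\label{sec:concl}

The two semi-deterministic classes of the CIFC-CCM behave in opposite ways. With a deterministic cognitive output, the bounds of Rini and Huppert coincide. With a deterministic primary output, they can be apart by a factor arbitrarily close to two, and the normalized capacity region can approximate any convex region between them. Extending the inner bound to a fixed number of letters does not improve its worst case. The examples need large alphabets, and it remains open how large the loss can be for small ones.

\appendix
\section{Proof of Lemma~\ref{lem:list}}

Put $\ell=q^m$ and note that $2^L=2^8|\cZ||\cB|$. Call $b\in\cB$ \emph{rich} for a set $\Lambda\subseteq\cZ$ if $|\Lambda\cap\Gamma(b)|\ge L$. We first find a function $\varphi$ such that
\begin{equation}\label{eq:lr}
\text{every }\Lambda\subseteq\cZ\text{ with }|\Lambda|\le\ell\text{ has fewer than }\ell\text{ rich elements }b.
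\end{equation}
It suffices to consider sets with $|\Lambda|=\ell$.

Choose the values of $\varphi$ independently and uniformly. A given set of $L$ points lies in $\Gamma(b)$ with probability $\ell^{-L}$ or zero. Hence $b$ is rich for $\Lambda$ with probability at most $\binom\ell L\ell^{-L}\le1/L!\le2^{-L}$. For distinct $b$ these events are independent. A union bound over $\Lambda$ and over the sets of $\ell$ elements of $\cB$ shows that \eqref{eq:lr} fails with probability at most $(|\cZ||\cB|2^{-L})^\ell<1$. Fix a function $\varphi$ that satisfies \eqref{eq:lr}.

Given a pmf $\pi$ on $\cZ$, define
\[
p(z)=\min\Big\{1,\frac{\ell\,\pi(z)}4\Big\},\qquad w(b)=\sum_{z\in\Gamma(b)}p(z)=|\Gamma^+_\pi(b)|+\frac\ell4\,\pi\big(\Gamma^-_\pi(b)\big),
\]
and let $\Xi_\pi=\{b:w(b)>2L\}$. Both inequalities of the lemma hold for $b\notin\Xi_\pi$, and it remains to bound $|\Xi_\pi|$.

Form a random set $\Lambda$ by including each $z$ independently with probability $p(z)$. Then $\Ex|\Lambda|\le\ell/4$, so $\Pr\{|\Lambda|>\ell\}\le1/4$. For $b\in\Xi_\pi$, the count $|\Lambda\cap\Gamma(b)|$ has mean $w(b)>2L$ and variance at most $w(b)$. By Chebyshev's inequality it is below $L$ with probability at most $4/w(b)\le2/L\le1/4$.

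Thus, for each $b\in\Xi_\pi$, with probability at least $1/2$ the set $\Lambda$ has at most $\ell$ elements and $b$ is rich for it. Summing over $b\in\Xi_\pi$ and using \eqref{eq:lr} gives $|\Xi_\pi|/2\le\ell$. \qed

\end{document}
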